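# Bandits in Flux from a Single Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of BCOMD, the primal-dual policy of Si Salem (2026) for adversarial bandits with time-varying constraints. It rests on one inequality for one potential. Summing the inequality bounds the dynamic regret, and exponentiating it bounds the constraint violation. The original theorem needs a correction: no policy can meet its temporal-variation bound unless the variation of the constraints is counted too. With this correction we prove the claimed rates. The original proof also uses a pathwise bound on the multiplier that is false. In its place, we either cap the multiplier at the claimed bound or keep the policy unchanged and enlarge its exploration parameter by a logarithmic factor.

## 1 Introduction

In an adversarial multi-armed bandit, a learner picks one of $n$ actions in each of $T$ time slots and sees only the cost of that action. We consider the version in which each action also has a constraint value, such as the energy it uses beyond a per-slot allowance. Individual slots may be infeasible, but the sum of the constraint values must grow sublinearly.

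Si Salem (2026), which we call the source, proposes the policy BCOMD for this problem. Its Theorem 1 states dynamic regret $\tilde O(\min\{\sqrt{P_TT},V_T^{1/3}T^{2/3}\})$ and violation $\tilde O(\sqrt T)$. Here $P_T$ is the path length of the comparator and $V_T$ is the variation of the costs. The proof occupies fourteen appendix lemmas.

Our contributions are these.

- **A short proof.** We derive both guarantees from one single-slot inequality and two consequences of it. The proof uses no multi-slot drift argument, no interval-regret bound and no external concentration theorem.
- **A necessary correction.** The $V_T$ bound is false when the constraints move (Proposition 1). We prove it for a variation $U_T$ that also counts the constraints and equals $V_T$ when they are fixed. The path-length and violation rates are unchanged.
- **A valid treatment of the multiplier.** The source asserts that the multiplier never exceeds a level $\Omega$, but it can. With the source's parameter formulas, we prove the rates for BCOMD with this bound enforced. We also prove them for unmodified BCOMD when its exploration parameter is $T^{-1/2}\log T$ instead of $\Theta(T^{-1/2})$. Section 4.2 identifies the one parameter range that we leave unsettled.

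Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the policy and the theorem, Section 5 the analysis, and Section 6 concludes. The appendix contains the complete proofs of the lemmas.

## 2 Related Work

**Dynamic comparators.** The primal step of BCOMD is an exponential-weights update with importance weighting (Auer et al., 2002). It is followed by projection onto a truncated simplex, which permits tracking (Herbster and Warmuth, 2001). Like the source, we pass from path length to temporal variation by freezing the comparator on blocks (Besbes et al., 2015; Jadbabaie et al., 2015). We add a charge for the infeasibility of the frozen comparator.

**Bounding the multiplier.** Neely and Yu (2017), Yu et al. (2017) and Wei et al. (2019) control dual variables through their drift over windows of slots. Under bandit feedback, Bernasconi et al. (2024) use regret guarantees on all intervals. These are the closest analyses to ours apart from the source, and we know of no later proof of the source's theorem.

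We avoid windows by keeping the primal distance inside the potential, as is classical for saddle-point methods (Arrow et al., 1958). We then apply the exponential-moment method of Hajek (1982). The use of a potential's derivative as the multiplier appears in Sinha and Vaze (2024). Clipping a multiplier and then showing that the clip is rarely active appears in Yu et al. (2026).

**Limits under moving constraints.** Mannor et al. (2009) show that adversarial constraints can make the best constrained reward in hindsight unattainable. Liu et al. (2022) show that ordinary variation budgets are inadequate for bandits with knapsacks. Proposition 1 is an example of the same kind for the source's benchmark.

## 3 Problem Statement

There are $n\ge2$ actions, and $\Delta$ is the probability simplex on them. In slot $t$ the learner plays $a_t$ and observes $f_t(a_t)=f_{t,a_t}$ and $g_t(a_t)=g_{t,a_t}$. For $x\in\Delta$ write $f_t(x)=f_t\cdot x$ and $g_t(x)=g_t\cdot x$.

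**Assumption 1.** The vectors $f_t\in[0,1]^n$ and $g_t\in[-1,1]^n$ are fixed before play.

**Assumption 2.** There are $x^\circ\in\Delta$ and $\rho\in(0,1]$ with $g_t(x^\circ)\le-\rho$ for all $t$.

**Performance metrics.** Let $x_t^\star$ minimize $f_t$ over $\{x\in\Delta:g_t(x)\le0\}$. The regret and the violation are

$$
\mathfrak R_T=\mathbb E\sum_{t=1}^T f_t(a_t)-\sum_{t=1}^Tf_t(x_t^\star),\qquad
\mathfrak V_T=\mathbb E\sum_{t=1}^Tg_t(a_t).
$$

**Regularity measures.** The source uses

$$
P_T=\sum_{t<T}\|x^\star_{t+1}-x^\star_t\|_1,\qquad V_T=\sum_{t<T}\|f_{t+1}-f_t\|_\infty .
$$

We also use

$$
U_T=\sum_{t<T}\max\Big\{\|f_{t+1}-f_t\|_\infty,\ \tfrac12\|g_{t+1}-g_t\|_\infty\Big\}.
$$

Thus $V_T\le U_T\le T$, and $U_T=V_T$ for fixed constraints.

**Assumption 3.** The regularity measures are available for tuning.

As in the source, $n$ and $\rho$ are known constants, and $\tilde O$ suppresses powers of $\log T$.

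**Fundamental limits.** The measure $V_T$ alone cannot support a sublinear guarantee.

**Proposition 1.** *Let $n=4$ and $\rho=1/2$. For every policy, even one that knows $P_T$ and $V_T$, some instance satisfying Assumptions 1 and 2 has $V_T=0$ and $\mathfrak R_T+\mathfrak V_T\ge T/2$.*

*Proof.* Let $f_t=(0,0,0,1)$. Before play, draw $j_1$ uniformly from $\{1,2,3\}$, and each $j_{t+1}$ uniformly from $\{1,2,3\}\setminus\{j_t\}$. Set $g_{t,j_t}=0$ and $g_{t,4}=-1/2$, and set the other two entries to $1$.

Action 4 verifies Assumption 2. The only feasible point of zero cost is the vertex $j_t$. So the comparator pays nothing, and $P_T=2(T-1)$ and $V_T=0$ for every draw.

Given $j_1,\dots,j_{t-1}$, the action $a_t$ is independent of $j_t$. The sum $f_t(a_t)+g_t(a_t)$ equals $1/2$ if $a_t=4$, and equals $\mathbf 1\{a_t\ne j_t\}$ otherwise. Its mean is therefore at least $1/2$. Sum over $t$ and fix a draw that attains at least the average. ∎

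The example does not depend on $V_T$ being zero. Raising the three zero costs to $1/2$ in the first slot gives $V_T=1/2$ and the lower bound $(T-1)/2$. The faulty step is in the proof of the source's Lemma 6, which treats the optimum of one slot as feasible throughout its block.

## 4 The BCOMD Policy

### 4.1 Entropic Updates

The parameters are step sizes $\eta,\mu$, an exploration level $\gamma$ and a stabilizer $\Omega$. Put $\Delta_\gamma=\Delta\cap[\gamma,1]^n$.

> **Algorithm 1.** Start with $x_1=\mathbf 1/n$ and $\lambda_1=0$. In slot $t$:
>
> 1. Draw $a=a_t\sim x_t$ and form the pseudo-cost $b_{t,a}=\Omega+f_{t,a}+\bar\lambda_tg_{t,a}$.
> 2. Obtain $y_{t+1}$ from $x_t$ by multiplying coordinate $a$ by $\exp(-\eta b_{t,a}/x_{t,a})$.
> 3. Let $x_{t+1}$ minimize $\sum_i\big(x_i\log(x_i/y_{t+1,i})-x_i+y_{t+1,i}\big)$ over $x\in\Delta_\gamma$.
> 4. Set $\lambda_{t+1}=(\lambda_t+\mu g_{t,a})_+$.

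The source's entropic **BCOMD** uses $\bar\lambda_t=\lambda_t$. **Capped BCOMD** uses $\bar\lambda_t=\min\{\lambda_t,\Omega\}$, with step 4 unchanged.

The source's Lemma 3 asserts that $\lambda_t\le\Omega$ always. This would make the two policies identical and the pseudo-costs nonnegative, as its variance bound requires. But take $g_t=(1,-1)$. With probability at least $\gamma^T>0$ the first action is drawn in every slot. Then $\lambda_T=(T-1)\mu$ has order $\sqrt T$ for the parameters below, while $\Omega=O(\log T)$.

### 4.2 Main Guarantee

For $c\in[1,\sqrt T]$, the source's parameter formulas read

$$
K=\frac{3n+2}{\rho}+1,\qquad M=4K^2,\qquad \mu=\frac1{M\sqrt T},\qquad \eta=c\mu,
$$

$$
L=\log\frac1\gamma,\qquad \Omega=\frac{L}{\rho c}+K+\frac{3n\eta+\mu}{2\rho}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold. Put $c_T=\min\{\sqrt{P_T},U_T^{1/3}T^{1/6}\}$ and $c=\max\{1,c_T\}$. Let $\gamma=\Theta(T^{-1/2})$ or $\gamma=T^{-1/2}\log T$. The bounds*

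$$
\mathfrak R_T=\tilde O\Big(\sqrt T+\min\big\{\sqrt{P_TT},\ U_T^{1/3}T^{2/3}\big\}\Big),\qquad
\mathfrak V_T=\tilde O(\sqrt T)
$$

*hold for*

- *(a) capped BCOMD;*
- *(b) BCOMD, provided that $\gamma=T^{-1/2}\log T$ or $c\ge12\log^2T$.*

*If the set $\{x\in\Delta:g_t(x)\le0\}$ does not depend on $t$, then $V_T$ may replace $U_T$ in both the tuning and the bound.*

The additive $\sqrt T$ in the regret matters only when $c_T<1$. It is implicit in the source, whose estimates contain such a term. When $\sqrt{P_T}\le V_T^{1/3}T^{1/6}$, or when the feasible set is fixed, our value of $c$ and our rates are the source's own.

We do not settle the case of uncapped BCOMD with both $\gamma=\Theta(T^{-1/2})$ and $c<12\log^2T$. In that range we need the cap or the extra logarithm in $\gamma$. Raising $c$ to $12\log^2T$ also works and gives the same rates, since the proof yields regret $\tilde O(c\sqrt T)$ whenever $\max\{1,c_T\}\le c\le\sqrt T$.

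## 5 Analysis of the Guarantee

We study capped BCOMD until the last step. Write $\mathbb E_t$ for expectation given $a_1,\dots,a_{t-1}$, and put

$$
B=2\Omega+1,\qquad \varepsilon=\tfrac12\eta nB^2+n\gamma B+\tfrac12\mu .
$$

All pseudo-costs lie in $[0,B]$. Since $\mathfrak R_T,\mathfrak V_T\le T$, we may assume that $T$ is large. Substitution (Appendix A) then gives, uniformly in $c\in[1,\sqrt T]$,

$$
\begin{gathered}
\Omega\ge9,\qquad \rho\Omega\ge3n+2\ge8,\qquad M\ge324,\qquad B\le\tfrac94\Omega,\\
L/c\le\Omega,\qquad \eta B\le1\le L\le\log T,\qquad \varepsilon\le n .
\end{gathered}\tag{1}
$$

### 5.1 Supporting Lemmas

Let $H(\lambda)=\int_0^\lambda\min\{s_+,\Omega\}\,ds$, so that $H'(\lambda_t)=\bar\lambda_t$. For $u\in\Delta$ let $u^\gamma=(1-n\gamma)u+\gamma\mathbf 1\in\Delta_\gamma$. Our potential is

$$
W_t(u)=\frac1\eta\sum_iu^\gamma_i\log\frac1{x_{t,i}}+\frac{H(\lambda_t)}\mu .
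$$

The first term lies in $[0,L/\eta]$. The second is nonnegative and changes by at most $\Omega$ per slot.

**Lemma 1 (one slot).** *For each $u\in\Delta$ and $t\le T$ there is a random variable $\xi_t\ge W_{t+1}(u)-W_t(u)$ such that*

$$
\mathbb E_t\xi_t\le f_t(u)-f_t(x_t)+\bar\lambda_tg_t(u)+\varepsilon,\qquad
-B\le\xi_t\le\frac{2B}\gamma,\qquad \mathbb E_t|\xi_t|\le2B .
$$

The reason is that the term $\bar\lambda_tg_t(a_t)$ enters the two halves of the potential with opposite signs. Appendix B has the full proof.

**Lemma 2 (summing).** *For every deterministic sequence $u_1,\dots,u_T\in\Delta$,*

$$
\mathbb E\sum_t f_t(a_t)\le\sum_t\big(f_t(u_t)+\Omega\, g_t(u_t)_+\big)
+\frac L\eta\Big(1+\sum_{t<T}\|u_{t+1}-u_t\|_1\Big)+\varepsilon T .
$$

This is Lemma 1 telescoped along $u_t$. Appendix C has the full proof.

**Lemma 3 (exponentiating).** *Let $J=2\min\{B/\gamma,L/\eta\}$, $\theta=\rho/(36J)$ and $q=\theta\Omega^2/(4\mu)$. Then*

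$$
\mathbb E\,e^{\theta W_t(x^\circ)}\le t\,e^{q}\qquad(1\le t\le T+1).
$$

When $\lambda_t\le\Omega/2$ the potential is small, and otherwise Lemma 1 gives it negative drift. Appendix D has the full proof.

### 5.2 Proof of Theorem 1

**Regret.** We show that $\mathfrak R_T=\tilde O(c\sqrt T)$. Note that $L/\eta=\tilde O(\sqrt T/c)$ and $\varepsilon T=\tilde O(c\sqrt T)$. So the last two terms in Lemma 2 are $\tilde O(c\sqrt T)$ for every sequence of path length at most $2c^2$. If $c\ge\sqrt{P_T}$, taking $u_t=x_t^\star$ finishes the argument.

Otherwise $c^3\ge U_T\sqrt T$. Cut the horizon into blocks of $\lceil T/c^2\rceil$ slots, the last possibly shorter. On a block with first slot $s$, take $u_t=x_s^\star$. This sequence changes at most $c^2$ times, so its path length is at most $2c^2$.

Let $U$ be the part of $U_T$ accumulated within the block. For $t$ in the block we have $\|f_t-f_s\|_\infty\le U$ and $\|g_t-g_s\|_\infty\le2U$. Hence $g_t(x_s^\star)$ and $g_s(x_t^\star)$ are both at most $2U$. With $\alpha=2U/\rho$, the point $(x_t^\star+\alpha x^\circ)/(1+\alpha)$ is feasible in slot $s$, so $f_s(x_s^\star)\le f_s(x_t^\star)+\alpha$. Therefore

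$$
f_t(u_t)+\Omega\,g_t(u_t)_+-f_t(x_t^\star)\le(2+2/\rho+2\Omega)U\le3\Omega U .
$$

The left side vanishes at $t=s$, and the block has at most $T/c^2$ other slots. Its sum over the horizon is thus at most $3\Omega U_TT/c^2\le3\Omega c\sqrt T$, and Lemma 2 gives the claim.

If the feasible set is fixed, then $g_t(x_s^\star)\le0$ and we may take $\alpha=0$. Only the variation of the costs is then used.

**Violation.** Step 4 gives $\sum_tg_t(a_t)\le\lambda_{T+1}/\mu$. The convex function $H$ lies above its tangent at $\Omega$, so

$$
\mu W_t(x^\circ)\ge H(\lambda_t)\ge\Omega\lambda_t-\Omega^2/2 .\tag{2}
$$

By Lemma 3 and Jensen's inequality, $\mathbb EW_{T+1}(x^\circ)\le(q+\log(T+1))/\theta$. Using $J\le2B/\gamma\le9\Omega/(2\gamma)$, we obtain

$$
\mathfrak V_T\le\frac{\Omega}{2\mu}+\frac{q+\log(T+1)}{\theta\Omega}
\le\frac{3\Omega}{4\mu}+\frac{162\log(T+1)}{\rho\gamma}=\tilde O(\sqrt T).
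$$

This proves (a).

**Removing the cap.** By (1) and the hypothesis of (b),

$$
q=\frac{\rho\Omega^2}{288}\max\Big\{\frac{\gamma}{\mu B},\frac cL\Big\}
\ge\max\Big\{4\gamma\sqrt T,\frac{c}{4L}\Big\}\ge3\log T .
$$

By (2), $\lambda_t>\Omega$ implies $\theta W_t(x^\circ)>2q$. Lemma 3 and Markov's inequality give $\Pr(\lambda_t>\Omega)\le te^{-q}\le T^{-2}$. So with probability at least $1-1/T$ the cap is never active.

On that event the two policies, run with the same randomness, play the same actions. Their regrets therefore differ by at most $1$ and their violations by at most $2$. This proves (b). ∎

## 6 Conclusion

One potential accounts for both guarantees of BCOMD. Evaluated along the comparator it bounds the regret, and evaluated at the Slater point it bounds the multiplier. Proposition 1 shows that a temporal-variation guarantee has to reflect the movement of the constraints. It remains open whether the cap can be dropped when $\gamma=\Theta(T^{-1/2})$ and $c<12\log^2T$.

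## Technical Appendix

### A. The Parameter Bounds (1)

Since $n\ge2$ and $\rho\le1$, we have $\Omega\ge K\ge9$. The first line of (1) and the bound $L/c\le\Omega$ follow from the definitions. For large $T$ we also have $\gamma\le1/n$ and $1\le L\le\log T$.

Next, $\mu\le\eta\le1/(4K^2)$, so the last term of $\Omega$ is below $1/2$. Hence $B\le2L/(\rho c)+2K+2$. Since $\sqrt\eta=\sqrt c/(2KT^{1/4})$ and $1\le c\le\sqrt T$,

$$
\sqrt\eta\,B\le\frac{L}{\rho KT^{1/4}}+1+\frac1K\le\frac{10}9+o(1).
$$

Also $\gamma B+\mu=o(1)$. So for large $T$ we get $\eta B\le2\sqrt\eta\le1$ and $\varepsilon\le\frac{50}{81}n+o(1)\le n$.

### B. Proof of Lemma 1

Write $v=u^\gamma$, $a=a_t$, $y=y_{t+1}$ and $z=\eta b_{t,a}/x_{t,a}\ge0$. First-order optimality in step 3, followed by the inequality $p\log(p/p')\ge p-p'$, gives

$$
\sum_iv_i\log\frac{x_{t+1,i}}{y_i}\ge\sum_ix_{t+1,i}\log\frac{x_{t+1,i}}{y_i}\ge1-\sum_iy_i=x_{t,a}(1-e^{-z}).
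$$

Subtract this from the identity $\sum_iv_i\log(x_{t,i}/y_i)=v_az$ and divide by $\eta$. It follows that the first term of the potential increases by at most

$$
\frac{v_ab_{t,a}}{x_{t,a}}-b_{t,a}+r,\qquad\text{where } r=\frac{x_{t,a}}\eta\,(e^{-z}-1+z).
$$

Because $0\le e^{-z}-1+z\le\min\{z,z^2/2\}$, we have $0\le r\le B$ and $\mathbb E_tr\le\eta nB^2/2$.

The function $H$ vanishes on the negative axis and $H'$ is $1$-Lipschitz. Hence

$$
H(\lambda_{t+1})=H(\lambda_t+\mu g_{t,a})\le H(\lambda_t)+\mu\bar\lambda_tg_{t,a}+\mu^2/2 .
$$

Adding the two increments and using the definition of $b_{t,a}$, we may take

$$
\xi_t=\frac{v_ab_{t,a}}{x_{t,a}}+r-\Omega-f_{t,a}+\frac\mu2 .
$$

The first term has conditional mean

$$
b_t\cdot v\le b_t\cdot u+n\gamma B=\Omega+f_t(u)+\bar\lambda_tg_t(u)+n\gamma B,
$$

which gives the bound on $\mathbb E_t\xi_t$. Finally, $-B\le\xi_t\le B(1+v_a/x_{t,a})$. The remaining claims follow from $x_{t,a}\ge\gamma$ and $\mathbb E_t[v_a/x_{t,a}]=1$. ∎

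### C. Proof of Lemma 2

Lemma 1 and $0\le\bar\lambda_t\le\Omega$ give

$$
\mathbb Ef_t(a_t)\le f_t(u_t)+\Omega\,g_t(u_t)_++\varepsilon+\mathbb E\big[W_t(u_t)-W_{t+1}(u_t)\big].
$$

Sum over $t$. The claim follows from $W_1(u_1)\le L/\eta$, $W_{T+1}(u_T)\ge0$ and

$$
W_{t+1}(u_{t+1})-W_{t+1}(u_t)\le\frac L\eta\|u_{t+1}-u_t\|_1 .
$$

The last inequality holds because $0\le\log(1/x_{t+1,i})\le L$. ∎

### D. Proof of Lemma 3

Write $W_t=W_t(x^\circ)$. We use (1) throughout. Since $\mu W_1\le L/c\le\Omega\le\Omega^2/4$, we have $\theta W_1\le q$. It therefore suffices to prove

$$
\mathbb E_te^{\theta W_{t+1}}\le e^{\theta W_t}+e^q .\tag{3}
$$

*Case $\lambda_t\le\Omega/2$.* Whatever action is drawn,

$$
\mu W_{t+1}\le\frac Lc+H(\lambda_t)+\mu\Omega\le\Omega+\frac{\Omega^2}8+\frac\Omega8\le\frac{\Omega^2}4 .
$$

Thus $\theta W_{t+1}\le q$, and (3) holds.

*Case $\lambda_t>\Omega/2$.* Take $\xi_t$ from Lemma 1 with $u=x^\circ$, and let $\zeta=\min\{\xi_t,J\}$. The increment $W_{t+1}-W_t$ is at most $\xi_t\le2B/\gamma$. It is also at most $L/\eta+\Omega\le2L/\eta$. Hence it is at most $\zeta$.

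By Assumption 2 and $n+1\le\frac38(3n+2)\le\frac38\rho\Omega$,

$$
\mathbb E_t\zeta\le\mathbb E_t\xi_t\le1-\frac{\rho\Omega}2+n\le-\frac{\rho\Omega}8 .
$$

Since $\xi_t\ge-B\ge-J$, we have $|\zeta|\le\min\{J,|\xi_t|\}$. This gives $\mathbb E_t\zeta^2\le2BJ\le9\Omega J/2$ and $|\theta\zeta|\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$,

$$
\mathbb E_te^{\theta\zeta}\le1-\theta\,\frac{\rho\Omega}8+\theta^2\,\frac{9\Omega J}2=1 .
$$

So $\mathbb E_te^{\theta W_{t+1}}\le e^{\theta W_t}$, and (3) holds in this case too. ∎
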